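# THE WORST-CASE D-EFFICIENCY OF THE BEST SATURATED REGULAR FRACTION UNDER A MAIN-EFFECTS LOGIT MODEL

Claude

*Autonomous unpublished manuscript*

***Abstract:*** We study the cost of insisting on a regular fraction in a two-level experiment with binary response. The model is the main-effects logit model with $k$ factors. Its coefficients are bounded in absolute value by $B$, and the fraction may be chosen with knowledge of them. For $k=2^r-1$ and fixed $B>0$, we show that the worst-case local D-efficiency of the best saturated regular fraction is $\exp\{-\Theta(B\sqrt{\log k})\}$ as $k\to\infty$. It therefore tends to zero, but more slowly than any power of $k$. The proof determines, up to a constant factor, how small the $L^1$ norm of a Walsh polynomial with bounded coefficients can always be made by permuting the coefficients and changing their signs. We also show that the decay disappears when the run size is doubled: for every $k$, some regular fraction with fewer than $4(k+1)$ runs has efficiency at least $\exp\{-C(B+\sqrt B)\}$, where $C$ is an absolute constant.

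*Key words and phrases:* D-efficiency, generalized linear model, minimally supported design, regular fraction, Walsh polynomial.

## 1. Introduction

We ask how efficient a regular fraction can be made when the response is binary. Under a main-effects linear model, every regular fraction of resolution at least III is D-optimal. Under a logit model, the information in a run depends on its linear predictor. The assignment of factors to columns and the signs of the defining words then matter, and an experimenter who has assumed values for the parameters can optimize over both.

Two-level designs for binary response were studied by Dorta-Guerra, González-Dávila and Ginebra (2008), Yang, Mandal and Majumdar (2012, 2016), and Tong, Volkmer and Yang (2014). The work closest to ours is Section 4 of Yang et al. (2016). For three factors, one of which has no effect, they proved that the regular half-fractions are optimal among half-fractions exactly when the largest information weight is at most four times the smallest. Their simulations with three and four factors favor regular fractions when the coefficients are small, and often favor nonregular ones otherwise. This leaves two questions for general $k$. How small must the coefficients be? And does the *best* regular fraction retain a fixed share of the optimal information when the coefficients are merely bounded?

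We answer both questions for saturated regular fractions under the main-effects logit model. These fractions have $k+1=2^r$ runs, and the half-fraction of the $2^3$ design is the first proper fraction among them. If all coefficients lie in $[-B,B]$, one of them has efficiency at least $\exp(-CB\sqrt r)$. For an explicit parameter vector in the same range, all of them have efficiency at most $6\exp\{-B(\sqrt{r/3}-1)\}$. Thus the critical size of the coefficients is $(\log k)^{-1/2}$, and no fixed share is guaranteed. With twice as many runs, a share depending only on $B$ is guaranteed.

The saturated problem reduces to one of Littlewood type for Walsh polynomials. For trigonometric polynomials with $t$ coefficients of modulus one, McGehee, Pigno and Smith (1981) proved that the $L^1$ norm is at least $c\log t$, so signs cannot change the order of the minimum. For Walsh polynomials of length $2^r$ with coefficients $0$ and $1$, as nearly as possible a third of them equal to $1$, Sanders (2007) proved a lower bound of order $\log r$ and conjectured the order $r$. We need the latter bound as an auxiliary step and include a short proof. Our main contribution concerns signs. They reduce the worst-case order from $r$ to $\sqrt r$, and the bound $O(\sqrt r)$ holds for all bounded real coefficients.

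Section 2 sets up the problem. Section 3 treats saturated fractions, and Section 4 treats fractions with twice as many runs. Section 5 gives two examples and Section 6 some open questions. Proofs are in the Supplementary Materials.

## 2. Preliminary Setup

A run is a vector $\mathbf x=(1,x_1,\ldots,x_k)'$ with $x_j=\pm1$. Given $\boldsymbol\beta=(\beta_0,\ldots,\beta_k)'$, its information weight under the logit link is $\nu(\mathbf x'\boldsymbol\beta)$, where $\nu(\eta)=1/(2+e^\eta+e^{-\eta})$. The function $\nu$ is even and satisfies

$$\tfrac14e^{-|\eta|}\le\nu(\eta)\le\min\{\tfrac14,e^{-|\eta|}\}.\tag{2.1}$$

For an allocation $\mathbf p$ of proportions to the $2^k$ runs, put

$$f(\mathbf p)=|X'WX|=\det\sum_{\mathbf x}p_{\mathbf x}\,\nu(\mathbf x'\boldsymbol\beta)\,\mathbf x\mathbf x',\qquad \mathrm{Eff}(\mathbf p)=\left\{\frac{f(\mathbf p)}{f(\mathbf p^*)}\right\}^{1/(k+1)},$$

where $\mathbf p^*$ is locally D-optimal, that is, it maximizes $f$. The diagonal entries of $X'WX$ are at most $1/4$, so

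$$f(\mathbf p^*)^{1/(k+1)}\le 1/4.\tag{2.2}$$

A *regular fraction* is a coset of a subgroup of $\{-1,1\}^k$. Its efficiency is that of the uniform allocation on it. It is *saturated* if it has $k+1$ runs and a nonsingular model matrix. In that case $f$ is proportional to the product of the $k+1$ proportions, so the uniform allocation is the best one on these runs.

Let $N=2^r$. We identify $G=\mathbb F_2^r$ with the integers in $[0,N)$ through binary digits, and write $\chi_v(u)=(-1)^{u\cdot v}$. For $\varphi:G\to\mathbb R$, define

$$\widehat\varphi(v)=\sum_{u\in G}\varphi(u)\chi_v(u),\qquad \|\varphi\|=\frac1N\sum_{v\in G}|\widehat\varphi(v)|.$$

Thus $\|\varphi\|$ is the $L^1$ norm of the Walsh polynomial with coefficients $\varphi(u)$, also called the Wiener norm of $\varphi$.

Suppose $k+1=N$. A *signed arrangement* of $\boldsymbol\beta$ consists of an enumeration $u_0,\ldots,u_k$ of $G$ and signs $\epsilon_0,\ldots,\epsilon_k$. We denote it by the function $\varphi(u_j)=\epsilon_j\beta_j$.

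**Lemma 2.1.** *Let $k+1=N$. Given a signed arrangement $\varphi$, take the $N$ vectors $(\epsilon_j\chi_v(u_j))_{j=0}^k$, $v\in G$, and multiply each by its first entry. The resulting runs form a saturated regular fraction, and every saturated regular fraction arises in this way. Its uniform allocation satisfies*

$$\tfrac14e^{-\|\varphi\|}\le f(\mathbf p)^{1/N}=\prod_{v\in G}\nu(\widehat\varphi(v))^{1/N}\le e^{-\|\varphi\|}.\tag{2.3}$$

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 3. Saturated Regular Fractions

### 3.1 Worst-case efficiency

Let $t_r=\{2^r-(-1)^r\}/3$. This is the integer nearest to $N/3$, and it is odd. Define $\boldsymbol\beta^\circ$ by setting $\beta_1=\cdots=\beta_{t_r}=B$ and all other coefficients equal to zero.

**Theorem 3.1.** *Consider the main-effects logit model with $k=2^r-1$ factors, $r\ge2$, and let $B>0$.*

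*(i) For every $\boldsymbol\beta\in[-B,B]^{k+1}$, some saturated regular fraction has efficiency at least $\exp(-CB\sqrt r)$.*

*(ii) At $\boldsymbol\beta^\circ$, every saturated regular fraction has efficiency at most $6\exp\{-B(\sqrt{r/3}-1)\}$.*

Let $\mathcal E(k,B)$ be the infimum, over $\boldsymbol\beta\in[-B,B]^{k+1}$, of the efficiency of the best saturated regular fraction. The following is immediate.

**Corollary 3.1.** *Let $k\to\infty$ through the values $2^r-1$. For fixed $B>0$,*

$$\mathcal E(k,B)=\exp\{-\Theta(B\sqrt{\log k})\},$$

*with absolute implied constants. If $B$ varies with $k$, then $\mathcal E(k,B)\to1$ when $B\sqrt{\log k}\to0$, and $\mathcal E(k,B)\to0$ when $B\sqrt{\log k}\to\infty$.*

**Remark 3.1.** The small run size alone does not cause this decay. Nikolov (2015, Lemma 9) showed that if the columns of an $N\times N$ matrix are independent copies of a finitely supported random vector $\mathbf z$, then its expected squared determinant is $N!\det E(\mathbf z\mathbf z')$. Take $\mathbf z=\nu(\mathbf x'\boldsymbol\beta)^{1/2}\mathbf x$, with $\mathbf x$ drawn from $\mathbf p^*$. It follows that, for every $\boldsymbol\beta$, some design on $N=k+1$ runs has efficiency at least $(N!/N^N)^{1/N}>1/e$.

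### 3.2 Signed arrangements

Theorem 3.1 rests on the following result.

**Theorem 3.2.** *Let $r\ge2$. Any $2^r$ real numbers in $[-B,B]$ have a signed arrangement with $\|\varphi\|\le CB\sqrt r$. Every signed arrangement of $\boldsymbol\beta^\circ$ has $\|\varphi\|\ge B\sqrt{r/3}$.*

**Remark 3.2.** The square root arises as follows. The indicator of a coset has norm one, and without signs one coset supplies one binary digit of the size of a set. Now let $Z$ be a disjoint union of $m$ cosets and $U$ a disjoint union of $q$ cosets. The function $1_U-1_Z$ has norm at most $m+q$, and its absolute value is the indicator of $U\triangle Z$. The $mq$ pairwise intersections can be used to prescribe $mq$ binary digits of $|U\triangle Z|$. Taking $m$ and $q$ near $\sqrt r$ handles coefficients equal to $0$ or $B$. For general coefficients, many level sets must be adjusted at once, and the proof makes them share a single set $Z$.

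## 4. Regular Fractions with Twice as Many Runs

Two saturated regular fractions with the same column assignment are cosets of one subgroup, so their union is again regular. Each may carry very little information in some directions. With suitable signs, the two sets of weak directions have little overlap.

**Theorem 4.1.** *Consider the main-effects logit model with any $k\ge1$, and let $N$ be the smallest power of two with $N\ge k+1$. For every $B>0$ and $\boldsymbol\beta\in[-B,B]^{k+1}$, some regular fraction with at most $2N$ runs has efficiency at least $\exp\{-C(B+\sqrt B)\}$.*

For $k=2^r-1$ and fixed $B$, the smallest run size at which regular fractions guarantee an efficiency bounded away from zero is therefore $2(k+1)$.

## 5. Examples

**Example 5.1.** Fix $B>0$, take $\boldsymbol\beta=\boldsymbol\beta^\circ$, and let $k=2^r-1\to\infty$. Table 1 compares several designs. A principal fraction is one that contains the run with all factors at $+1$.

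*Table 1. Local D-efficiency at $\boldsymbol\beta^\circ$. Implied constants may depend on $B$.*

| Design | Runs | Efficiency |
|---|---|---|
| Saturated regular fraction, geometric mean over all signs | $k+1$ | $\exp\{-\Theta(\sqrt k)\}$ |
| Best principal saturated regular fraction | $k+1$ | $k^{-\Theta(1)}$ |
| Best saturated regular fraction | $k+1$ | $\exp\{-\Theta(\sqrt{\log k})\}$ |
| Best minimally supported design | $k+1$ | $>1/e$ |
| Regular fraction of Theorem 4.1 | $\le2(k+1)$ | $\Theta(1)$ |
| Uniform full factorial | $2^k$ | $O(k^{-1/2})$ |

To verify the table, let $S$ be a sum of $t_r$ independent uniform signs. The mean of $\|\varphi\|$ over all signs is $BE|S|$, which has order $\sqrt k$. By Lemma S.2 and (S.2), the minimum of $\|\varphi\|$ over principal fractions lies between $Br/3$ and $Br$. The first two rows now follow from (S.8). The last row follows from (S.7) and the trace bound $f(\mathbf p)^{1/N}\le E\nu(BS)=O(k^{-1/2})$. The other rows restate Theorem 3.1, Remark 3.1 and Theorem 4.1.

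**Example 5.2.** Theorem 3.1(i) does not extend to the probit link. The probit weight is even and at most $Ce^{-\eta^2/4}$. By orthogonality, the mean squared linear predictor at $\boldsymbol\beta^\circ$ is $t_rB^2$ on every saturated regular fraction. Hence $f(\mathbf p)^{1/N}\le Ce^{-t_rB^2/4}$. Since (S.7) holds for any even weight function, all these fractions have efficiency exponentially small in $k$ for fixed $B$.

## 6. Discussion and Future Research

Our results concern local optimality, and the good fractions depend on the assumed coefficients. We make no claim about their robustness to misspecification. The constants have not been optimized, and Theorem 3.1(ii) is informative only when $B(\sqrt{r/3}-1)>\log6$. It limits the guarantees that can hold uniformly in $k$, rather than predicting the loss in a small experiment.

Several questions remain. We do not know whether $-\log\mathcal E(k,B)/\sqrt{\log k}$ converges. Our lower bound on $\|\varphi\|$ uses the group structure, so it does not cover nonregular Hadamard designs. It would also be useful to know how many unused columns a regular fraction needs before the decay disappears.

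## References

Dorta-Guerra, R., González-Dávila, E. and Ginebra, J. (2008). "Two-level experiments for binary response data", *Computational Statistics and Data Analysis*, **53**, 196–208.

Fine, N. J. (1949). "On the Walsh functions", *Transactions of the American Mathematical Society*, **65**, 372–414.

Hart, S. (1976). "A note on the edges of the $n$-cube", *Discrete Mathematics*, **14**, 157–163.

McGehee, O. C., Pigno, L. and Smith, B. (1981). "Hardy's inequality and the $L^1$ norm of exponential sums", *Annals of Mathematics*, **113**, 613–618.

Nikolov, A. (2015). "Randomized rounding for the largest simplex problem", *Proceedings of the 47th ACM Symposium on Theory of Computing*. Numbering as in arXiv:1412.0036.

Sanders, T. (2007). "The $\ell^1$-norm of the Fourier transform on compact vector spaces", *Bulletin of the London Mathematical Society*, **39**, 509–521.

Tong, L., Volkmer, H. W. and Yang, J. (2014). "Analytic solutions for D-optimal factorial designs under generalized linear models", *Electronic Journal of Statistics*, **8**, 1322–1344.

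Yang, J., Mandal, A. and Majumdar, D. (2012). "Optimal designs for two-level factorial experiments with binary response", *Statistica Sinica*, **22**, 885–907.

Yang, J., Mandal, A. and Majumdar, D. (2016). "Optimal designs for $2^k$ factorial experiments with binary response", *Statistica Sinica*, **26**, 385–411. arXiv:1109.5320.

---

# Supplementary Materials

## Proofs

**Proof of Lemma 2.1:** A coset of size $N$ in $\{-1,1\}^k$ can be parametrized as $(\epsilon_j\chi_v(u_j))_{j=1}^k$, $v\in G$. Put $u_0=0$ and $\epsilon_0=1$. Distinct characters are orthogonal, so the model matrix is nonsingular exactly when the $u_j$ are distinct. Conversely, the runs constructed in the lemma have entries $\epsilon_0\epsilon_j\chi_v(u_j+u_0)$, so they form such a coset.

The model matrix has squared determinant $N^N$, and the linear predictor of run $v$ is $\pm\widehat\varphi(v)$. This gives the equality in (2.3). The inequalities follow from (2.1). $\Box$

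The proof of Theorem 3.2 uses two lemmas. A *subcube* of $G$ is a set obtained by fixing some binary digits, so every subcube is a coset. A *dyadic interval* of $G$ is a subcube of the form $[i2^j,(i+1)2^j)$. The first lemma collects standard facts.

**Lemma S.1.**

*(a) $\|\varphi\psi\|\le\|\varphi\|\,\|\psi\|$, and multiplication by a character preserves the norm.*

*(b) If $\varphi$ is supported on a coset of dimension $d$, its norm is unchanged when computed on that coset, identified affinely with $\mathbb F_2^d$.*

*(c) If $U_i$ are distinct cosets of one subspace, then $\|\sum_ic_i1_{U_i}\|\le(\sum_ic_i^2)^{1/2}$.*

*(d) If $|\psi|\le\delta$ and $\sum_{u=0}^{N-2}|\psi(u+1)-\psi(u)|\le V$, with integer addition, then $\|\psi\|\le\delta+r\sqrt{\delta V}$. In particular, a monotone function with values in $[0,\delta]$ has norm at most $(r+1)\delta$.*

**Proof:** The transform of $\varphi\psi$ is $N^{-1}\widehat\varphi*\widehat\psi$, and multiplication by a character translates the transform. This proves (a). A uniformly random character restricts on a coset to a uniformly random character, up to sign. This proves (b).

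For (c), write $U_i=a_i+H$. The norm equals the average of $|\sum_ic_i\chi_v(a_i)|$ over $v\in H^\perp$. The functions $v\mapsto\chi_v(a_i)$ are orthonormal there, so the Cauchy–Schwarz inequality applies.

For (d), use the Haar expansion

$$\psi=\bar\psi+\sum_{j=1}^r\chi_{2^{j-1}}\sum_{|I|=2^j}c_I1_I.$$

Here $\bar\psi$ is the mean of $\psi$, $I$ ranges over dyadic intervals, and $c_I$ is half the difference between the means of $\psi$ on the two halves of $I$. At each level, $|c_I|\le\delta$ and $\sum_I|c_I|\le V$. Now apply (a) and (c). $\Box$

For an integer $t$, put

$$L(t)=\sum_{j\ge1}\operatorname{dist}(2^{-j}t,\mathbb Z).$$

The function $L$ is even and subadditive, with $L(0)=0$, $L(1)=1$ and $L(2t)=L(t)$. Hence $L(t)$ is at most the number of ones in the binary expansion of $|t|$. Moreover,

$$L(t)=\tfrac12\{L(t-1)+L(t+1)+1\}\qquad\text{for odd }t.\tag{S.1}$$

Indeed, the terms with $j\ge2$ are affine on $[t-1,t+1]$, while the term with $j=1$ equals $1/2$ at $t$ and zero at $t\pm1$. In particular $L(2)=1$ and $L(3)=3/2$. Subadditivity then gives $L(d)\le d/2$ for all nonnegative integers $d\ne1$.

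For $1\le j\le r$ we have $\operatorname{dist}(2^{-j}t_r,\mathbb Z)\ge(1-2^{-j})/3$. The terms with $j>r$ sum to $t_r/2^r\ge(1-2^{-r})/3$. Therefore

$$L(t_r)\ge r/3.\tag{S.2}$$

Part (a) of the next lemma is the classical evaluation of the Walsh–Lebesgue constants (see Fine (1949)). The induction in part (b) is similar in spirit to the proof of the edge-isoperimetric inequality by Hart (1976).

**Lemma S.2.** *(a) $\|1_{[0,t)}\|=L(t)$ for $0\le t\le N$. (b) If $\varphi:G\to\mathbb Z$ has sum $t$, then $\|\varphi\|\ge L(t)$.*

**Proof:** Both claims hold for $r=0$, and we use induction on $r$. For real $a,b$,

$$\tfrac12(|a+b|+|a-b|)=\tfrac12\big(|a|+|b|+\min\{|a+b|,|a-b|\}\big).\tag{S.3}$$

(a) Let $D_s$ be the transform of $1_{[0,s)}$ on $\mathbb F_2^{r-1}$. Splitting by the lowest digit, the transform of $1_{[0,t)}$ takes the values $D_{\lceil t/2\rceil}\pm D_{\lfloor t/2\rfloor}$. For even $t$, the norm is thus $L(t/2)=L(t)$. For odd $t$, the two terms are integers that differ by one. The minimum in (S.3) is then one, and (S.1) gives the claim.

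(b) Let $d=\min_v|\widehat\varphi(v)|$. If the minimum is attained at $v=0$, then $\|\varphi\|\ge|t|\ge L(t)$. Otherwise let it be attained at $w\ne0$. Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_i$ is supported on $\{u:u\cdot w=i\}$. The sums of these two functions are $(t+d)/2$ and $(t-d)/2$, in some order.

We have $\widehat\varphi(v)=\widehat\varphi_0(v)+\widehat\varphi_1(v)$ and $\widehat\varphi(v+w)=\widehat\varphi_0(v)-\widehat\varphi_1(v)$. Averaging (S.3) over $v$, and using Lemma S.1(b) and the induction hypothesis, gives

$$\|\varphi\|\ge\tfrac12(\|\varphi_0\|+\|\varphi_1\|+d)\ge\tfrac12\{L(t+d)+L(t-d)+d\}.$$

If $d=1$, then $t$ is odd and the right side equals $L(t)$ by (S.1). If $d\ne1$, use $L(t\pm d)\ge L(t)-L(d)\ge L(t)-d/2$. $\Box$

**Proof of Theorem 3.2:** If $\varphi$ is a signed arrangement of $\boldsymbol\beta^\circ$, then $\varphi^2/B^2$ is the indicator of a set of size $t_r$. Lemma S.1(a), Lemma S.2(b) and (S.2) give

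$$\|\varphi\|^2\ge\|\varphi^2\|\ge B^2r/3.$$

For the upper bound, we take absolute values and rescale. There are finitely many signed arrangements, so by continuity we may assume that the $N$ numbers lie in $[0,1)$. We call them *items* and count them with multiplicity. For $r<25$, a monotone arrangement suffices by Lemma S.1(d). Assume $r\ge25$ and put

$$h=\lceil\log_2r\rceil,\qquad m_\ell=\lceil2^{-\ell/4}\sqrt r\,\rceil\quad(1\le\ell\le h).$$

Then $r\le2^h<2r$ and $5h\le r$.

We will place some items, with signs, in a reserved part of $G$. They will be chosen so that the remaining items have a monotone arrangement of small norm.

*$1^\circ$ Grouping the items.* Bisect $[0,1)$ repeatedly into half-open intervals. At each bisection, call the half with more items *heavy* and the other *light*, breaking ties arbitrarily. An interval of length $2^{-\ell}$ then has an address in $\{0,1\}^\ell$, where $0$ means heavy and $1$ means light.

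For $\sigma\in\{0,1\}^h$, let the *level* $\ell(\sigma)$ be the position of its last $1$, with $\ell(0)=0$. Let $J_\sigma$ be the interval addressed by the first $\ell(\sigma)$ letters of $\sigma$, and let $n_\sigma$ be the number of items in it. Thus $J_0=[0,1)$. For $1\le\ell\le h$, the $2^{\ell-1}$ words of level $\ell$ correspond to the light intervals of length $2^{-\ell}$.

Let $K_\sigma=[c_\sigma,c_\sigma+2^{-4h})$ be the interval addressed by $\sigma$ followed by $3h$ zeros. The $K_\sigma$ are disjoint. Each is reached from $J_\sigma$ by at most $4h$ heavy steps, so it contains at least $2^{-4h}n_\sigma$ items.

For $\sigma\ne0$, let $\sigma^-$ be obtained by changing the last $1$ of $\sigma$ to $0$. Then

$$n_\sigma\le n_{\sigma^-},\qquad|c_\sigma-c_{\sigma^-}|\le2^{1-\ell(\sigma)}.\tag{S.4}$$

Write $\tau\succeq\sigma$ if $\tau$ agrees with $\sigma$ in the first $\ell(\sigma)$ letters. Equivalently, $\sigma$ occurs in the chain $\tau,\tau^-,\tau^{--},\ldots,0$. In this case $K_\tau\subset J_\sigma$, and otherwise $K_\tau\cap J_\sigma=\emptyset$.

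*$2^\circ$ The reserved part and its signs.* Let $R_0=[N',N)$, where $N'=N-2^{r-4h}$. Through binary digits, identify its points with pairs $(\tau,y)$, where $\tau\in\{0,1\}^h$ and $0\le y<2^{r-5h}$.

If $n_\sigma\ge2^{5h}$, put

$$s_\sigma=\lfloor\log_2n_\sigma\rfloor-5h,\qquad R_\sigma=\{(\tau,y):\tau\succeq\sigma,\ y<2^{s_\sigma}\}.$$

Otherwise put $R_\sigma=\emptyset$. For $\sigma=0$ this agrees with the definition of $R_0$. Each nonempty $R_\sigma$ is a subcube, and $|R_\sigma|\le2^{-4h}n_\sigma$.

For a point $(\tau,y)$ with $\tau\ne0$, let $m=m_{\ell(\tau)}$ and write

$$y=\alpha+2^mz+2^{2m}\omega,\qquad0\le\alpha,z<2^m.$$

Let $Z$ consist of those points for which, for some $0\le j<m$, we have $2^j\le\alpha<2^{j+1}$ and the digit of $2^j$ in $z$ is $1$. For fixed $z$, exactly $z$ of the $2^m$ values of $\alpha$ satisfy this condition. Define the sign function $g=1-2\cdot1_Z$ on $R_0$.

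The part of $Z$ with $\ell(\tau)=\ell$ is a disjoint union of at most $m_\ell$ subcubes, one for each $j$. All points of $R_\sigma$ have $\ell(\tau)\ge\ell(\sigma)$. Hence, with $m_0=0$,

$$\|g1_{R_\sigma}\|\le1+2\sum_{\ell=\ell(\sigma)}^hm_\ell.\tag{S.5}$$

*$3^\circ$ Prescribing binary digits.* Fix $\sigma\ne0$ with $R_\sigma\ne\emptyset$. Let $m=m_{\ell(\sigma)}$ and $q=\max\{0,\lfloor s_\sigma/m\rfloor-2\}$. For integers $\zeta_0,\ldots,\zeta_{q-1}\in[0,2^m)$, to be chosen below, define

$$U_{\sigma,i}=\{(\sigma,y):z=\zeta_i,\ 2^{im}\le\omega<2^{im+1}\},\qquad0\le i<q.$$

These are disjoint subcubes. They lie in $R_\sigma$, because $(i+2)m+1\le(q+2)m\le s_\sigma$ whenever $0\le i<q$. Let $U_\sigma$ be their union, and put

$$Z_\sigma=Z\cap\{(\sigma,y):y<2^{s_\sigma}\},\qquad E_\sigma=R_\sigma\setminus(U_\sigma\triangle Z_\sigma).$$

Since $g=1$ on $U_\sigma\setminus Z_\sigma$ and $g=-1$ on $Z_\sigma$, we have

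$$g1_{E_\sigma}=g1_{R_\sigma}+1_{Z_\sigma}-\sum_{i<q}1_{U_{\sigma,i}}.\tag{S.6}$$

Also $|U_{\sigma,i}\cap Z_\sigma|=2^{im}\zeta_i$, so

$$|E_\sigma|=|R_\sigma|-|U_\sigma|-|Z_\sigma|+2\sum_{i<q}2^{im}\zeta_i.$$

The first three terms do not depend on the $\zeta_i$, and the last term can be any even integer in $[0,2^{qm+1})$. We may therefore choose the $\zeta_i$ so that

$$n'_\sigma:=n_\sigma-|E_\sigma|\equiv0\text{ or }1\pmod{2^{qm+1}}.$$

We have $0\le n'_\sigma<2^{s_\sigma+5h+1}$ and $s_\sigma-qm<3m$. Thus $n'_\sigma$ has at most $3m+5h$ binary ones, and

$$L(n'_\sigma)\le3m_{\ell(\sigma)}+5h.$$

If $R_\sigma=\emptyset$, take all these sets to be empty. Then $n'_\sigma=n_\sigma<2^{5h}$, and the same bound holds. Finally, put $E_0=R_0$.

*$4^\circ$ Filling the reserved part.* For $\sigma\ne0$, (S.4) gives $R_\sigma\subset R_{\sigma^-}$. No point of $R_\sigma$ has first coordinate $\sigma^-$, so $E_\sigma\subset E_{\sigma^-}$.

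Define the *type* of a point of $R_0$ to be the word $\sigma$ of highest level for which the point lies in $E_\sigma$. This is well defined, because $(\tau,y)$ can lie in $E_\sigma$ only when $\sigma$ is in the chain of $\tau$. By the inclusions just proved, $E_\sigma$ is exactly the set of points whose type is $\succeq\sigma$.

There are at most $|R_\sigma|\le2^{-4h}n_\sigma$ points of type $\sigma$, so we can assign to them distinct items from $K_\sigma$. Define $\varphi$ on $R_0$ as $g$ times the assigned item. This uses exactly $|E_\sigma|$ items from $J_\sigma$. For $\sigma\ne0$, it leaves $n'_\sigma$ of them.

*$5^\circ$ The norm on the reserved part.* First replace each item of $K_\sigma$ by $c_\sigma$. With $\Delta_\sigma=c_\sigma-c_{\sigma^-}$, the resulting function is

$$\varphi^0=c_0g1_{R_0}+\sum_{\sigma\ne0}\Delta_\sigma\,g1_{E_\sigma}.$$

By (S.4), the words of level $\ell$ satisfy $\sum|\Delta_\sigma|\le1$ and $\sum\Delta_\sigma^2\le2^{1-\ell}$.

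Substitute (S.6). For the first two terms, use (S.5) and $\|1_{Z_\sigma}\|\le m_\ell$. For the third, fix $\ell$ and $i$. The sets $U_{\sigma,i}$ that are defined are distinct cosets of one subspace, so Lemma S.1(c) applies. At most $r/m_\ell$ values of $i$ occur. Hence

$$\|\varphi^0\|\le\sum_{\ell=0}^h\Big(1+3\sum_{j=\ell}^hm_j\Big)+\sum_{\ell=1}^h\frac r{m_\ell}\,2^{(1-\ell)/2}\le C(\sqrt r+h^2)\le C\sqrt r.$$

To restore the actual items, we partition $R_0$ into subcubes on which both $g$ and the type are constant. Fix $\tau$, and split the range of $y$ into $\{0\}$ and the intervals $[2^j,2^{j+1})$. This gives at most $r$ parts. Membership in every $R_\sigma$ is constant on each part, and each part meets at most one $U_{\tau,i}$.

If $\tau\ne0$, split further, with $m=m_{\ell(\tau)}$. A part that meets $U_{\tau,i}$ is split by the first digit, if any, in which $z$ differs from $\zeta_i$. This gives $m+1$ pieces. Every piece is then split by the leading digit of $\alpha$, if any, and the corresponding digit of $z$. This gives at most $2m+1$ pieces. Since $2^h<2r$ and $m\le\lceil\sqrt r\,\rceil$, there are at most $Cr^3$ subcubes in all.

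Within each subcube, put the assigned items in monotone order. There $\varphi-\varphi^0$ is, up to sign, monotone with values in $[0,r^{-4}]$. Lemma S.1(b) and (d) give

$$\|\varphi1_{R_0}-\varphi^0\|\le Cr^3(r+1)r^{-4}\le C.$$

*$6^\circ$ The remaining items.* Place the remaining $N'$ items in nondecreasing order on $[0,N')$, with positive signs. Let $\psi=\varphi1_{[0,N')}$. For a multiple $a$ of $2^{-h}$ in $[0,1]$, let $T(a)$ be the number of remaining items below $a$. Then $T(0)=0$, $T(1)=N'$ and $L(N')\le2$.

Suppose $a$ is the midpoint of a bisection interval of length $2^{1-\ell}$, where $1\le\ell\le h$. The light half of that interval is some $J_\sigma$ of level $\ell$. Its endpoints are $a$ and an endpoint $a'$ of the bisected interval, so $T(a)=T(a')\pm n'_\sigma$. Induction on $\ell$ and subadditivity give

$$L(T(a))\le2+\sum_{\ell=1}^h(3m_\ell+5h)\le C\sqrt r$$

for every such $a$.

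Rounding $\psi$ down to a multiple of $2^{-h}$ gives

$$\psi^0=2^{-h}\sum_{i=1}^{2^h-1}1_{[T(i2^{-h}),N')}.$$

By Lemma S.2(a), $\|\psi^0\|\le C\sqrt r$. The difference $\psi-\psi^0$ is bounded by $1/r$ and has total variation at most $4$. By Lemma S.1(d), its norm is at most $1+2\sqrt r$. Together with $5^\circ$, this proves $\|\varphi\|\le C\sqrt r$. $\Box$

**Proof of Theorem 3.1:** By (2.2) and (2.3), the fraction given by a signed arrangement $\varphi$ has efficiency at least $e^{-\|\varphi\|}$. Part (i) follows from Theorem 3.2.

For (ii), write $t=t_r$, and consider the uniform allocation on the runs with $x_1+\cdots+x_t=\pm1$. Every such run has weight $\nu(B)$. By symmetry, $E(\mathbf x\mathbf x')$ is the identity except for the block of factors $1,\ldots,t$. That block is $(1+1/t)I-\mathbf1\mathbf1'/t$, with determinant $(1+1/t)^{t-1}/t\ge1/t$. Since $t^{1/N}\le N^{1/N}<3/2$,

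$$f(\mathbf p^*)^{1/N}\ge\tfrac23\nu(B).\tag{S.7}$$

By (2.1), the right side is at least $e^{-B}/6$. At $\boldsymbol\beta^\circ$, every saturated regular fraction therefore satisfies

$$e^{-\|\varphi\|}\le\mathrm{Eff}(\mathbf p)\le6e^{B-\|\varphi\|}.\tag{S.8}$$

Now apply the lower bound in Theorem 3.2. $\Box$

The proof of Theorem 4.1 uses one more lemma. It combines a standard stopping-time partition with the usual truncation argument for sums of independent variables.

**Lemma S.3.** *Let $\varphi:G\to[0,B]$ be nonincreasing. There is a random function $s:G\to\{-1,1\}$ such that $s\chi_v$ has the same distribution as $s$ for every $v$, and $\eta=\sum_us(u)\varphi(u)$ satisfies*

$$E|\eta|^{1/2}\le C\sqrt B,\qquad\sum_{u,u'\in G}\Big(E\big[|\eta|^{1/2}s(u)s(u')\big]\Big)^2\le CBN.$$

**Proof:** For a dyadic interval $Q$ of length $2^j$, put $o_Q=\max_Q\varphi-\min_Q\varphi$. Call $Q$ *flat* if $o_Q\le B/(j+1)$. Singletons are flat, so the maximal flat intervals form a partition $\mathcal Q$ of $G$.

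By monotonicity, the $o_Q$ of disjoint intervals sum to at most $B$. Hence at most $j+1$ intervals of length $2^{j+1}$ are not flat, and $\mathcal Q$ has at most $2(j+1)$ members of length $2^j$.

For $Q\in\mathcal Q$, choose $\epsilon_Q\in\{-1,1\}$ and $a_Q\in G$, all independent and uniform. Put $s=\epsilon_Q\chi_{a_Q}$ on $Q$. The stated invariance is immediate. Let $\eta_Q=\sum_{u\in Q}s(u)\varphi(u)$. By Lemma S.1,

$$E|\eta_Q|=\|\varphi1_Q\|\le B+(j+1)o_Q\le2B,\qquad|Q|=2^j.\tag{S.9}$$

Write $\eta_Q=S_Q+Y_Q$, where $S_Q=(\min_Q\varphi)\sum_{u\in Q}s(u)$. The sum of $s$ over $Q$ has modulus $|Q|$ with probability $1/|Q|$, and vanishes otherwise. Hence

$$\sum_QE|S_Q|^{1/2}\le\sqrt B\sum_{j\ge0}2(j+1)2^{-j/2}\le C\sqrt B.$$

On $Q$, the function $\varphi-\min_Q\varphi$ is a nonnegative combination of indicators of initial segments of $Q$, with total weight $o_Q$. Let $2^i$ be the largest power of two dividing $a_Q$, with $i=r$ if $a_Q=0$. If $a_Q\ne0$, the character $\chi_{a_Q}$ is constant on dyadic intervals of length $2^i$ and sums to zero on those of length $2^{i+1}$. In all cases, its sum over an initial segment of $Q$ has modulus at most $2^i$. Thus $|Y_Q|\le2^io_Q$. Since $P(i\ge l)\le2^{-l}$ for every integer $l\ge0$,

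$$P(|Y_Q|>\lambda)\le o_Q/\lambda,\qquad E\big(Y_Q^2\,1_{\{|Y_Q|\le\lambda\}}\big)\le2o_Q\lambda.$$

The $Y_Q$ are independent and symmetric. Truncation at $\lambda$ and Chebyshev's inequality show that the sum of any subfamily exceeds $\lambda$ in modulus with probability at most $3B/\lambda$. Its moment of order $1/2$ is therefore at most $2\sqrt{3B}$. As $|\cdot|^{1/2}$ is subadditive,

$$E\Big|\sum_{Q\in\mathcal Q'}\eta_Q\Big|^{1/2}\le C\sqrt B\qquad\text{for every }\mathcal Q'\subset\mathcal Q.\tag{S.10}$$

This proves the first inequality.

For the second, consider first the unordered pairs $\{u,u'\}$ whose points lie in different members of $\mathcal Q$. The corresponding variables $s(u)s(u')$ are orthonormal. By Bessel's inequality, these pairs contribute at most $2E|\eta|\le2BN$ to the double sum.

If $u,u'\in Q$, then $s(u)s(u')=\chi_{a_Q}(u+u')$, and each value of $u+u'$ in $G$ that occurs does so $|Q|$ times. By Bessel's inequality again, these pairs contribute at most $|Q|\,EF_Q^2$, where $F_Q=E(|\eta|^{1/2}\mid a_Q)$. Now $|\eta_Q|$ is a function of $a_Q$, and $\eta-\eta_Q$ is independent of $a_Q$. Hence (S.10) gives $F_Q\le|\eta_Q|^{1/2}+C\sqrt B$. By (S.9), $EF_Q^2\le CB$. Summing over $Q$ completes the proof. $\Box$

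**Proof of Theorem 4.1:** Add $N-k-1$ dummy factors with zero coefficients. Choose the enumeration $u_0,\ldots,u_{N-1}$ so that $\varphi(u_j)=|\beta_j|$ is nonincreasing on $G$. Let $s_1,s_2$ be independent copies of the random function in Lemma S.3.

For $i=1,2$, apply Lemma 2.1 with signs $\epsilon_j=s_i(u_j)\operatorname{sgn}\beta_j$, where $\operatorname{sgn}0=1$. The two fractions are cosets of the same subgroup, so their union is a regular fraction with at most $2N$ runs.

Put $\eta_{iv}=\widehat{s_i\varphi}(v)$ and $\mathbf y_{iv}=s_i\chi_v/\sqrt N\in\mathbb R^G$. For each $i$, the $\mathbf y_{iv}$ form an orthonormal basis. Up to a fixed signed permutation of the coordinates, four times the information matrix of the union is

$$M=\frac12\sum_{i=1}^2\sum_{v\in G}4\nu(\eta_{iv})\,\mathbf y_{iv}\mathbf y_{iv}'.$$

Its eigenvalues $\mu_1,\ldots,\mu_N$ lie in $(0,1]$.

For $\lambda>0$, let $P_i$ be the orthogonal projection onto the span of those $\mathbf y_{iv}$ with $|\eta_{iv}|>\lambda$. By (2.1), in the Loewner order,

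$$M\ge\tfrac12e^{-\lambda}(2I-P_1-P_2).$$

So the number of $\mu_j$ below $e^{-\lambda}/4$ is at most the number of eigenvalues of $P_1+P_2$ above $3/2$.

Let $A$ be the matrix of inner products between the two selected families of vectors. The nonzero eigenvalues of $P_1+P_2$ are those of the Gram matrix $\left(\begin{smallmatrix}I&A\\A'&I\end{smallmatrix}\right)$. Its eigenvalues above one are one plus the nonzero singular values of $A$. Thus at most $4\operatorname{tr}(A'A)$ of them exceed $3/2$. Integrating over $\lambda$, and writing $\log_+=\max\{\log,0\}$, we obtain

$$\sum_j\log_+\frac1{4\mu_j}\le4\sum_{v,w\in G}\min\{|\eta_{1v}|,|\eta_{2w}|\}\,(\mathbf y_{1v}'\mathbf y_{2w})^2.$$

Bound the minimum by $|\eta_{1v}|^{1/2}|\eta_{2w}|^{1/2}$. By the invariance in Lemma S.3, all $N^2$ resulting terms have the same expectation. Expanding the square and using the independence of $s_1$ and $s_2$ gives

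$$E\sum_j\log_+\frac1{4\mu_j}\le4\sum_{u,u'}\Big(E\big[|\eta|^{1/2}s(u)s(u')\big]\Big)^2\le CBN.$$

Also $1-4\nu(\eta)\le\min\{1,|\eta|\}\le|\eta|^{1/2}$, so $E\operatorname{tr}(I-M)\le C\sqrt B\,N$. For $0<\mu\le1$,

$$-\log\mu\le2(1-\mu)+\log_+\frac1{4\mu}.$$

Hence $E(-\log\det M)\le C(B+\sqrt B)N$, and some choice of $s_1,s_2$ satisfies $\det M\ge\exp\{-C(B+\sqrt B)N\}$.

Finally, delete the dummy factors. This maps the uniform allocation on a coset to the uniform allocation on a coset of $\{-1,1\}^k$. Four times the new information matrix is, up to a signed permutation, a principal submatrix of $M$. Since all $\mu_j\le1$, eigenvalue interlacing shows that its determinant is at least $\det M$. By (2.2) and $N<2(k+1)$, the efficiency is at least

$$(\det M)^{1/(k+1)}\ge\exp\{-C(B+\sqrt B)\}.\qquad\Box$$
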